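# Responsibility and Blame: How Many Queries, and in Which Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chockler and Halpern (2003) proved that computing the degree of responsibility is $\mathrm{FP}^{\Sigma_2^P[\log n]}$-complete in general recursive causal models. We sharpen this theorem in two ways.

First, we determine the number of queries. In a model with $n$ endogenous variables, binary search asks $\lceil\log(n+1)\rceil$ queries. Unless P = NP, no polynomial-time algorithm can save even one, whatever its oracle. For every approximation factor, we determine the number of queries to within one. Computing blame over $N$ situations takes $N\log n\pm O(N)$ queries, unless the polynomial hierarchy collapses. These bounds hold for all three Halpern–Pearl definitions of causality, even in networks of in-degree 3 and out-degree 2.

Second, for the original definition and variables with at most three values, we classify the problem for all fixed bounds on in-degree, out-degree, and the number of three-valued variables. In particular, it is $\mathrm{FP}^{\Sigma_2^P[\log n]}$-complete already in binary models, where it had been thought to be easier.

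## 1 Introduction

Knowing that $A$ caused $B$ does not tell us how much $A$ mattered. If a committee approves a proposal 9–0, every vote is a cause of the approval, but four other members would have to change sides before any one vote became decisive. Chockler and Halpern (2003) accordingly assign each member a *degree of responsibility* of $1/5$. Averaging over the situations that an agent considers possible gives a *degree of blame*.

Their main theorem is that computing responsibility is $\mathrm{FP}^{\Sigma_2^P[\log n]}$-complete. It concerns the *original* definition of causality (Halpern and Pearl 2001). Aleksandrowicz, Chockler, Halpern, and Ivrii (2017) proved the same result for singleton causes under the *updated* definition (Halpern and Pearl 2005). Alechina, Halpern, and Logan (2017) showed that comparing responsibility with a threshold is $\Sigma_2^P$-complete under the *modified* definition (Halpern 2015). Recent work treats particular settings, such as fault trees (Caltais, Lopuhaä-Zwakenberg, and Stoelinga 2026) and Datalog programs (Thapa 2026).

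These results leave open how many oracle queries are needed. A reduction may enlarge its input polynomially, so completeness fixes this number at best up to a constant factor. It also says nothing about the savings available if an approximation will do. For blame the gap is wider. Chockler and Halpern obtained matching bounds for parallel queries, but for adaptive queries they were left with a logarithmic lower bound and a linear upper bound.

We answer these questions for all three definitions. If P ≠ NP, then $\lceil\log(n+1)\rceil$ queries are necessary and sufficient for responsibility in models with $n$ endogenous variables. For each approximation factor, a coarser binary search is within one query of optimal (Theorem 5.3). For blame over $N$ situations, $\lceil N\log(n+1)\rceil$ queries suffice, while $N(\log n-\delta)$ do not, for any $\delta>0$, unless the polynomial hierarchy collapses (Theorem 5.5). The lower bounds allow an arbitrary oracle.

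A second question is which models are hard. Chockler and Halpern's reduction uses unboundedly many three-valued variables, and it places an entire propositional formula in the effect, where no intervention can alter its evaluation. In our reductions the effect is $Y=0$ and each equation has constant size. The difficulty is that a contingency can then tamper with any step of the evaluation. We overcome it by running one causal path through all the steps, so that tampering with any of them destroys the dependence on the cause.

This leads to a classification for the original definition (Theorem 5.7). Binary models of in-degree 3 and out-degree 2 already have the full complexity, and lowering either degree makes them easier. This may seem to contradict the $\mathrm{FP}^{\mathrm{NP}[\log n]}$ bound for binary models of Chockler, Halpern, and Kupferman (2008). That bound was proved for a simplified definition, which gives the same causes but different degrees of responsibility (Example 3.4).

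Several ingredients come from earlier work. Eiter and Lukasiewicz (2002b) simulated a universal quantifier by resetting variables. Aleksandrowicz et al. and Alechina et al. represented an existential variable by a pair of variables, as we do. Counting the queries needed for optimization goes back to Krentel (1988), and Chang, Gasarch, and Lund (1997) traded queries against approximation for clique size. Our query lower bounds adapt methods from the study of membership comparability and bounded queries, credited where they are used.

Sections 2 and 3 give the definitions. Section 4 constructs the hard models, Section 5 derives the complexity results, and Section 6 discusses what remains open. Logarithms are to base 2.

## 2 Causal Models: A Review

A *recursive causal model* $M$ has exogenous variables, endogenous variables, and an acyclic *causal network* on the endogenous ones. Each endogenous variable has a finite range and an equation giving its value in terms of its parents and the exogenous variables. A *context* $\vec u$ fixes the exogenous variables, and $(M,\vec u)$ is called a *situation*. The equations then have a unique solution, whose entries are the *actual values*.

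An *intervention* $\vec W\gets\vec w$ replaces the equations of $\vec W$ by the constants $\vec w$, giving the model $M_{\vec W\gets\vec w}$. We call its solution a *world*. A *primitive event* has the form $V=v$.

An *instance* $I$ consists of a situation, a primitive event $X=x$, and a Boolean combination $\varphi$ of primitive events, called the *effect*. We write $n$ for the number of endogenous variables; from now on, "variable" means endogenous variable. We assume that the network and ranges are listed explicitly and that the equations can be evaluated in polynomial time.

## 3 Causality, Responsibility, and Blame

If $X=x$ or $\varphi$ is actually false, the degree of responsibility is 0. The next two subsections assume that both are true.

### 3.1 Causality

Consider a set $\vec W$ of variables not containing $X$, a setting $\vec w$, and a value $x'$. Variables outside $\vec W\cup\{X\}$ are *free*. To *reset* a variable is to set it to its actual value. Let $\alpha$ be the world given by $X\gets x'$ and $\vec W\gets\vec w$. A *test* is a world given by $X\gets x$, $\vec W\gets\vec w$, and resetting any set of free variables.

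**Definition 3.1.** The triple $(\vec W,\vec w,x')$ is a *witness under the original definition* if $\varphi$ is false in $\alpha$ and true in every test. It is a *witness under the updated definition* if $\varphi$ also remains true in the tests when only an arbitrary part of $\vec W\gets\vec w$ is applied. In either case, $X=x$ is a *cause* of $\varphi$ if there is a witness.

**Definition 3.2.** A set $\vec X$ is *effective with* a disjoint set $\vec W$ if some setting of $\vec X$, together with resetting $\vec W$, makes $\varphi$ false. Under the *modified definition*, $\vec X$ (at its actual values) is a *cause* if it is effective with some set and none of its proper subsets is effective with any set.

### 3.2 Responsibility

A witness *changes* $V\in\vec W$ if it gives $V$ a non-actual value. Its *cost* is the number of variables it changes.

**Definition 3.3.** Under the original and updated definitions, the *rank* $\mathrm{rk}(I)$ is one plus the least cost of a witness. Under the modified definition, it is the least $|\vec X|+|\vec W|$ such that $\vec X$ is a cause containing $X$ and is effective with $\vec W$. The minimum of the empty set is $\infty$. The *degree of responsibility* is $\mathrm{dr}(I)=1/\mathrm{rk}(I)$.

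These are the definitions of Chockler and Halpern, of Aleksandrowicz et al. for singleton causes, and of Alechina et al., respectively. In each case the rank lies in $\{1,\dots,n,\infty\}$. The question "is $\mathrm{rk}(I)\le k$?" is in $\Sigma_2^P$: guess the sets and settings, then check all tests, or minimality, universally.

Eiter and Lukasiewicz (2002b) showed that omitting the resets from the original definition does not alter the causes in a binary model. Chockler, Halpern, and Kupferman (2008) omit them, and define responsibility as $1/(|\vec W|+1)$ for the smallest resulting $\vec W$. This is a different quantity.

**Example 3.4.** Take binary variables with equations
$$X=0,\qquad C=0,\qquad G=C,\qquad B=C,\qquad Y=G\wedge(X\vee\neg B),$$
and consider the responsibility of $X=0$ for $Y=0$. For $Y$ to depend on $X$, we need $G=B=1$. The only way to achieve this with one change is $C\gets1$, leaving $G$ and $B$ free. The simplified definition accepts this contingency and gives $1/2$. Definition 3.1 rejects it, since resetting $B$ gives $Y=1$. Setting both $G$ and $B$ to 1 does give a witness, so the degree of responsibility under the original definition is $1/3$.

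### 3.3 Blame

An *epistemic state* is a list of $N$ situations $(M_i,\vec u_i)$ with rational probabilities $p_i$. The *degree of blame* of setting $X$ to $x$ for $\varphi$ is $\sum_i p_i\,\mathrm{dr}(I_i)$, where $I_i$ consists of $((M_i)_{X\gets x},\vec u_i)$, $X=x$, and $\varphi$.

## 4 Encoding Quantified Formulas in Causal Models

### 4.1 Weighted formulas and tracks

We begin with a weighted form of Chockler and Halpern's problem MINQSAT$_2$. A *weighted formula* is a 3-CNF formula $\theta(a_1,\dots,a_m,b_1,\dots,b_\ell)$ with integer weights $c_1,\dots,c_m\ge0$. Its *total weight* is $K=\sum_i c_i$, and $|\theta|$ is its number of variables and clauses. We assume that $m,\ell\ge1$ and that there is at least one clause.

An assignment $a$ is *safe* if $\theta(a,b)$ is false for every $b$. Put $c(a)=\sum_i c_ia_i$, and let $\mathrm{opt}$ be the least value of $c(a)$ over safe $a$.

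**Lemma 4.1.** *Let $\Lambda\in\Sigma_2^P$ be a set of pairs $(\xi,k)$, with $k$ written in binary. Given a string $\xi$ and integers $e\ge0$ and $K\ge1$ in binary, one can compute in polynomial time a weighted formula of total weight $K$ such that*
$$e+\mathrm{opt}=\min\{k: e\le k\le e+K,\ (\xi,k)\in\Lambda\}.$$

**Proof:** Let $h=\lfloor\log K\rfloor$. Give the first $h+1$ variables of $a$ the weights $1,2,\dots,2^{h-1}$ and $K-2^h+1$. Their subset sums are exactly $0,\dots,K$. The other variables of $a$ have weight 0 and hold the existential certificate for $\Lambda$.

Build a circuit that computes $k=e+c(a)$ and accepts if $b$ refutes that certificate for $(\xi,k)$. Convert it to 3-CNF in the usual way, adding the auxiliary variables to $b$. There is a safe assignment of weight $k-e$ exactly when $(\xi,k)\in\Lambda$. ∎

In the models below the context is irrelevant, all actual values are 0, the candidate cause is $X=0$, and the effect is $Y=0$. Variables are binary unless stated otherwise. A *source* is a variable whose equation is the constant 0.

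Fix an in-degree bound $\Delta\ge2$. We use the following components.

- A *gate* is the conjunction of one variable, its *predecessor*, with at most $\Delta-1$ sources, its *guards*.
- A *road* guarded by $g$ sources is a path of $\max(1,\lceil g/(\Delta-1)\rceil)$ gates, with each of these sources guarding one gate.
- A *fork* consists of two roads, numbered 0 and 1, that start from the same variable, followed by a *join*. The join is the disjunction of the last gates of the two roads, which are its predecessors.
- A *track* is a sequence of roads and forks, each starting from the end of the previous one. Choosing one road in each fork determines a *route* through the track.

Suppose that two worlds arise from interventions that agree on the gates, joins, and guards of a track. Call a variable *live* if it is 1 in the first world and 0 in the second. A live gate or join is not set by these interventions. A live gate has a live predecessor, and its guards are 1. A live join also has a live predecessor. Working backwards gives the following fact.

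> **(R)** If the end of the track is live, there is a route whose gates and joins are not set and whose guards are all set to 1.

### 4.2 The updated and modified definitions

**Lemma 4.2.** *Given a weighted formula and $e\ge1+m+2\ell$, one can construct, in time polynomial in $|\theta|+K+e$, a binary instance of rank $e+\mathrm{opt}$ under both the updated and the modified definition. It has in-degree at most $\Delta$, out-degree at most 2, and at most $\frac{\Delta}{\Delta-1}K+O(|\theta|+e)$ variables.*

**Proof:** The sources are $X$; variables $E_i^0,E_i^1$ and $c_i$ *tolls* for each $i\le m$; variables $G_j,H_j$ for each $j\le\ell$; and $e-1-m-2\ell$ extra variables.

A track runs from $X$ to a variable $A$. It begins with a road guarded by all the $G_j$, $H_j$, and extra sources, and continues with $m$ forks. In fork $i$, road 0 is guarded by $E_i^0$, and road 1 by $E_i^1$ and the tolls for $i$. Routes thus correspond to assignments $a$. The set $S(a)$ of guards on route $a$ has size $e-1+c(a)$.

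Put $B_j^1=G_j$ and $B_j^0=H_j\wedge\neg B_j^1$. Add variables forming a monotone circuit for $\theta$, with output $O$, in which $E_i^1,E_i^0,B_j^1,B_j^0$ stand for $a_i,\neg a_i,b_j,\neg b_j$. Use two-input conjunctions and disjunctions. Pass each input first to a single copy and then through a binary tree of copies. Finally, put $Y=A\vee O$. The degree and size bounds are immediate.

The model has four properties.

1. Setting $S(a)\cup\{X\}$ to 1 gives $Y=1$.

2. If $a$ is safe, then setting a proper subset of $S(a)\cup\{X\}$ to 1, and any other variables to 0, gives $Y=0$. Indeed, $A=1$ would require $X$ and all of some $S(a')$ to be 1, and $S(a')\subseteq S(a)$ forces $a'=a$. Also, $B_j^0$ and $B_j^1$ are not both 1. Taking $b_j$ to be the value of $B_j^1$, monotonicity gives $O\le\theta(a,b)=0$.

3. If $a$ is not safe, then setting some subset of $S(a)$ to 1 gives $Y=1$ with $X=0$. Choose $b$ satisfying $\theta(a,b)$, and set all the $E_i^{a_i}$, all the $H_j$, and the $G_j$ with $b_j=1$.

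4. If an intervention on variables other than $X$ gives $Y=1$ when $X=1$ and $Y=0$ when $X=0$, then it sets all of some $S(a)$ to 1. For it does not set $Y$, and $O$ does not depend on $X$. So $A$ is live, and (R) applies.

Consider the updated definition. If $a$ is safe, then $S(a)\gets1$ is a witness by properties 1 and 2. Conversely, every witness changes all of some $S(a)$ by property 4, and this $a$ is safe by property 3. The rank is therefore $e+\mathrm{opt}$.

Now consider the modified definition. If $a$ is safe, then $S(a)\cup\{X\}$ is a cause, effective with $\emptyset$, by properties 1 and 2. Conversely, take a cause containing $X$ and an intervention showing that it is effective. By minimality, omitting $X$ from that intervention gives $Y=0$. Property 4 now shows that the cause contains some $S(a)$. Property 3 and minimality show that $a$ is safe. Again the rank is $e+\mathrm{opt}$. ∎

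### 4.3 The original definition

Under the original definition a test cannot undo any part of $\vec W\gets\vec w$, so a different construction is needed. It starts with a *switch*, which has sources $X,C$ and outputs $P,Q$. We use two versions. Brackets denote truth values.

The *ternary switch* has one three-valued variable, $T$:
$$T=C\cdot(1+X),\qquad P=[T\ne0],\qquad Q=C\wedge[T\ne1].$$

The *binary switch of length $z$* has $C_0=C$, $P_0=X$, and, for $1\le h\le z$,
$$C_h=C_{h-1},\qquad G_h=C_h,\qquad B_h=G_h,\qquad P_h=G_h\wedge(P_{h-1}\vee\neg B_h).$$
It also has $R_1=B_1$ and $R_h=R_{h-1}\wedge B_h$ for $h>1$. Its outputs are the variables $P_z$ and $R_z$, which we call $P$ and $Q$. It has $5z+2$ variables.

**Lemma 4.3.** *Suppose that a switch is part of a model, that $Y$ lies outside it, and that all edges leaving it start at $P$ or $Q$.*

*(a) Under $C\gets1$ and $X\gets1$, we have $P=Q=1$. Under $C\gets1$, $X\gets0$, and any resets of other variables, $P$ and $Q$ are not both 1.*

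*(b) Take any witness, of cost less than $z$ if the switch is binary. It changes a variable of the switch, and $(P,Q)=(1,1)$ in $\alpha$. There are tests $\beta_0$ and $\beta_1$, resetting only variables of the switch, in which $(P,Q)$ is $(0,1)$ and $(1,0)$, respectively.*

**Proof:** The first claim in (a) is immediate. For the second, the ternary switch has $T\in\{0,1\}$, so one output is 0. In the binary switch, $Q=1$ forces every $B_h$ to be 1. Then $P_h\le P_{h-1}$ for all $h$, so $P=0$.

For (b), note that a test that resets only variables of the switch must differ from $\alpha$ on $(P,Q)$. Otherwise it would agree with $\alpha$ on $Y$.

In the ternary switch, let $\beta_1$ be the test with no resets. Since $T$ is the only child of $X$, it must be free, and $C$ must be changed to 1. Thus $T=2$ in $\alpha$ and $T=1$ in $\beta_1$. These worlds agree on $P$, so $Q$ is free. Let $\beta_0$ reset $T$. It agrees with $\alpha$ on $Q$, so $P$ is free. The stated values follow.

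In the binary switch, let $\beta_0$ be the test with no resets. Only the $P_h$ depend on $X$, so $\alpha$ and $\beta_0$ differ on every $P_h$. Hence $P_1,\dots,P_z$ are free, $G_h=B_h=1$ for all $h$, and $P=X$ in both worlds. Having $G_1=1$ requires a change in the switch.

Since the cost is less than $z$, some $B_h$ is free. Let $\beta_1$ reset it. This gives $P_h=\dots=P_z=1$, so $\beta_1$ must differ from $\alpha$ on $Q$. Lowering $B_h$ cannot raise $Q$. Thus $Q=0$ in $\beta_1$, and $Q=1$ in $\alpha$ and $\beta_0$. ∎

**Lemma 4.4.** *Let $\Delta\ge3$. Given a weighted formula and $e\ge2$, one can construct, in time polynomial in $|\theta|+K+e$, an instance of rank $e+\mathrm{opt}$ under the original definition. It has in-degree at most $\Delta$, out-degree at most 2, and at most $\frac{\Delta}{\Delta-1}K+O(|\theta|+e)$ variables. One variable is three-valued and the rest are binary.*

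*With at most $5(K+e)$ further variables, the instance can instead be made binary. Its rank is then $e+\mathrm{opt}$ whenever $\mathrm{opt}$ is finite.*

**Proof:** Use the ternary switch for the first claim, and the binary switch of length $K+e$ for the second.

*The model.* A track runs from $P$ to a variable $V_0$. It begins with a road guarded by $e-2$ sources and continues with $m$ forks. In fork $i$, road 0 has no guards and road 1 has $c_i$ guards. All these guards are distinct. Let $E_i^0$ and $E_i^1$ be the last gates of the two roads.

After $V_0$ come *steps* $V_1,\dots,V_r$, controlled by copies $Q_1=Q$ and $Q_s=Q_{s-1}$ for $1<s\le r$. Their equations are
$$V_s=\begin{cases}V_{s-1}&\text{if }Q_s=1,\\ g_s&\text{if }Q_s=0.\end{cases}$$
The *instruction* $g_s$ is one of
$$V_{s-1}\ \text{("keep")},\qquad U\ \text{("load")},\qquad V_{s-1}\vee U,\qquad V_{s-1}\wedge U,\qquad V_{s-1}\wedge\neg U,$$
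where the *operand* $U$ is an earlier variable. Thus the steps form a path when $Q=1$, and run a program when $Q=0$. The program is as follows.

1. Keep $2\ell$ times. Call these steps *supplies*.
2. For each $i$, load $E_i^1$ and keep once for each occurrence of the literal $a_i$. Then do the same for $E_i^0$ and $\neg a_i$.
3. For each $j$, load an unused supply, and call this step $H_j$. Keep once for each occurrence of the literal $b_j$. Then load another unused supply, conjoin $\neg H_j$, and keep once for each occurrence of $\neg b_j$.
4. Each literal occurrence now has its own step. For each clause, load the step for its first literal and disjoin the steps for the others.
5. Load the result for the first clause and conjoin the results for the others.

Finally, put
$$Y=\begin{cases}V_r\wedge Q_r&\text{if }Q=1,\\ V_r\vee Q_r&\text{if }Q=0.\end{cases}$$
We have $r=O(|\theta|)$, and no variable is an operand twice. The size and degree bounds follow.

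*From a safe assignment to a witness.* Let $a$ be safe. Set $C$ and the guards of route $a$ to 1, and set every $E_i^{1-a_i}$ to 0. This costs $e-1+c(a)$. With $X\gets1$ we have $P=Q=1$, the value 1 travels along the route and all the steps, and $Y=1$.

Now consider a test. If $Q=1$, then $P=0$ by Lemma 4.3(a). All gates, joins, and steps are then 0, since every instruction maps zeros to zero. So $Y=0$.

If $Q=0$, then every $Q_s$ is 0. Let $b_j$ be the value of $H_j$. The step for each literal occurrence that is false under $(a,b)$ is 0. Parts 4 and 5 of the program are monotone, so, whichever steps are reset, $Y\le V_r\le\theta(a,b)=0$. Thus we have a witness.

*From a witness to a safe assignment.* Take a witness to which Lemma 4.3(b) applies. The variable $Y$ is free. In $\alpha$ we have $Q=Y=1$, so $V_r=Q_r=1$. In $\beta_1$ we have $Q=Y=0$, so $Q_r=0$. Since $Q_r$ differs in these two worlds, all the $Q_s$ are free.

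Consequently every $Q_s$ is 1 in both $\alpha$ and $\beta_0$. As $Y=0$ in $\beta_0$, the step $V_r$ is live with respect to these two worlds. A live step is free and copies the previous variable in both. So all the steps are free, and $V_0$ is live.

By (R), there is a route $a$ whose gates and joins are free and whose guards are changed. Counting the change in the switch, the cost is at least $e-1+c(a)$.

Suppose that $\theta(a,b)$ is true for some $b$. Consider the test that makes the resets of $\beta_1$ and also resets each $H_j$ with $b_j=0$. Here $P=1$, so all the $E_i^{a_i}$, $V_0$, and the supplies are 1. Also $Q=0$, so the program runs, and the step for each literal occurrence that is true under $(a,b)$ is 1. Hence $V_r=Y=1$, a contradiction. So $a$ is safe.

For the ternary switch, this argument covers all witnesses. For the binary switch, it covers those of cost less than $K+e$. That is enough when $\mathrm{opt}$ is finite, since $e-1+\mathrm{opt}<K+e$. ∎

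## 5 The Complexity of Responsibility and Blame

In Sections 5.1 and 5.2, fix any one of the three definitions. Call an instance *$\Delta$-sparse* if it has in-degree at most $\Delta$, out-degree at most 2, a primitive event as its effect, and only binary variables. Under the original definition we allow one three-valued variable; Remark 5.6 removes it at a small cost.

For a rational $\gamma>0$, let $J_n$ be the set of integers $k$ with $n^{1/3}<k\le\gamma n$.

### 5.1 The number of queries for responsibility

**Lemma 5.1.** *Let $\Delta\ge3$, $0<\gamma<1-1/\Delta$, and $\Lambda\in\Sigma_2^P$. There is an $\varepsilon>0$ such that, for all large $n$ and all $\xi$ with $|\xi|\le n^\varepsilon$, one can construct in time polynomial in $n$ a $\Delta$-sparse instance with exactly $n$ variables and rank $\min\{k\in J_n:(\xi,k)\in\Lambda\}$.*

**Proof:** Apply Lemma 4.1 with $e=\lfloor n^{1/3}\rfloor+1$ and $K=\lfloor\gamma n\rfloor-e$. The size $|\theta|$ is polynomial in $|\xi|+\log n$. So $1+2|\theta|\le e$ if $\varepsilon$ is small and $n$ is large.

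Lemma 4.2 or 4.4 now gives an instance of the required rank with at most $\frac{\Delta}{\Delta-1}\gamma n+O(n^{1/3})\le n$ variables. Pad it with isolated sources, which do not affect the rank. ∎

We next show that it is hard even to name one value in this range that the rank does *not* have. The proof prunes a list of prefixes of a satisfying assignment, as in Ogihara (1995), Beigel, Kummer, and Stephan (1995), and Agrawal and Arvind (1996). Like Sivakumar (1999), we ask about an encoding of the unknown assignment. Our encoding uses the hash functions of Carter and Wegman (1979).

**Theorem 5.2.** *Let $\Delta\ge3$ and $0<\gamma<1-1/\Delta$. Suppose that, for all large $n$ of the form $2^q-1$, a polynomial-time algorithm maps every $\Delta$-sparse instance $I$ with $n$ variables to an element of $J_n\cup\{\infty\}$ other than $\mathrm{rk}(I)$. Then P = NP.*

**Proof:** We decide whether a formula $\psi$ with $m$ variables is satisfiable. Let $n$ be the least number of the form $2^q-1$ that is at least $|\psi|^c$, for a constant $c\ge1$ chosen below. List $J_n\cup\{\infty\}$ in increasing order as $k_0,\dots,k_{r-1}$. If $\psi$ is satisfiable, let $y_i^*$ be the first $i$ bits of its lexicographically least satisfying assignment.

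For $i=0,\dots,m$ we compute a set $L$ of at most $2r^2$ strings of length $i$ that contains $y_i^*$ if $\psi$ is satisfiable. At the end we try every member of $L$. To pass from one length to the next, extend each string in both ways. It then suffices to show how to discard a string other than $y_i^*$ whenever $2r^2<|L|\le4r^2$.

View the strings as integers. At most $m|L|^2$ primes divide a difference of two of them. We can therefore find a prime $p>r$, polynomially bounded in $n$, modulo which they are distinct. For $\lambda,\mu\in\{0,\dots,p-1\}$, put
$$h(y)=((\lambda y+\mu)\bmod p)\bmod r.$$
For uniformly random $\lambda$ and $\mu$, the values $h(y)$ with $y\in L$ are pairwise independent. Each equals a given $v\in\{0,\dots,r-1\}$ with probability at least $\lfloor p/r\rfloor/p\ge1/(2r)$. So the number of $y\in L$ with $h(y)=v$ has mean greater than $r$, and variance at most its mean. By Chebyshev's inequality, it is zero with probability less than $1/r$. Hence some $h$ maps $L$ onto $\{0,\dots,r-1\}$, and we find one by trying all $p^2$ choices.

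Put $\xi=(\psi,i,n,p,\lambda,\mu)$. Let $(\xi,k)\in\Lambda$ if $\psi$ is satisfiable and $k=k_{h(y_i^*)}$. The least satisfying assignment can be found with an NP oracle, so $\Lambda\in\mathrm P^{\mathrm{NP}}\subseteq\Sigma_2^P$. The language $\Lambda$ does not depend on $c$, and $|\xi|=O(|\psi|+\log n)$. Thus Lemma 5.1 applies if $c$ is large enough.

If $\psi$ is satisfiable, the resulting instance has rank $k_{h(y_i^*)}$, including when this value is $\infty$. The assumed algorithm then returns some $k_v$ with $v\ne h(y_i^*)$. Discard all $y\in L$ with $h(y)=v$. This removes at least one string and does not remove $y_i^*$. There are at most $2mr^2$ such rounds in all, each taking polynomial time. ∎

Let $\rho=\rho(n)\ge1$ be rational and computable in time polynomial in $n$. A *$\rho$-approximation* of $\mathrm{dr}(I)$ is a rational $d$ with $d\le\mathrm{dr}(I)\le\rho d$. Call a set of positive integers *separated* if $k'>\rho k$ for all its members $k<k'$. Let $\nu(S)$ be the largest size of a separated subset of $S$, and put
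$$q_\rho(n)=\left\lceil\log\bigl(1+\nu(\{1,\dots,n\})\bigr)\right\rceil.$$
For example, $q_1(n)=\lceil\log(n+1)\rceil$, while $q_\rho(n)=\log\log n+O(1)$ for fixed $\rho>1$.

**Theorem 5.3.** *The following hold under each of the three definitions.*

*(a) A $\rho$-approximation of the degree of responsibility can be computed in polynomial time with $q_\rho(n)$ queries to a $\Sigma_2^P$ oracle. In particular, $\lceil\log(n+1)\rceil$ queries give the exact value.*

*(b) Unless P = NP, no polynomial-time algorithm, with any oracle, computes the exact value with at most $\lceil\log(n+1)\rceil-1$ queries for all large $n$.*

*(c) Unless P = NP, no polynomial-time algorithm, with any oracle, computes a $\rho$-approximation with at most $q_\rho(n)-2$ queries for all large $n$.*

*Parts (b) and (c) hold even for 3-sparse instances.*

**Proof:** For (a), let $k_1=1$ and $k_{j+1}=\lfloor\rho k_j\rfloor+1$. The terms up to $n$ form a separated set. So at most $\nu(\{1,\dots,n\})$ intervals $[k_j,\lfloor\rho k_j\rfloor]$ cover the finite ranks. Binary search finds the interval containing the rank, or finds that the rank is infinite, with $q_\rho(n)$ queries. Output $1/\lfloor\rho k_j\rfloor$ or 0 accordingly.

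For (b) and (c), take $\Delta=3$ and $\gamma=3/5$. Given an algorithm that makes $q=O(\log n)$ queries, run it on all $2^q$ answer sequences, stopping any run that exceeds its time or query bound. This takes polynomial time, needs no oracle, and gives at most $2^q$ outputs, one of which is correct.

In (b), when $n+1$ is a power of 2, there are at most $(n+1)/2$ outputs. For large $n$ this is less than $|J_n|$. Some $k\in J_n$ therefore has $1/k$ missing from the list, so it is not the rank. Theorem 5.2 applies.

In (c), let $t=\nu(J_n)$. We claim that $\nu(\{1,\dots,n\})\le2t+1$ for large $n$. Write $s=\lfloor n^{1/3}\rfloor$ and $u=\lfloor3n/5\rfloor$, so that $J_n=(s,u]$. Multiplying by $s+1$ maps $[1,s]$ into $(s,s(s+1)]$. Subtracting $n-u$ maps $(u,n]$ onto $(2u-n,u]$. Both maps preserve separation, and for large $n$ their targets are disjoint subintervals of $J_n$.

The union of two separated sets, one in each target, becomes separated after deleting the largest member, if any, of the lower set. Thus $\nu([1,s])+\nu((u,n])\le t+1$, which proves the claim.

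It follows that the number of outputs is at most
$$2^{q_\rho(n)-2}<\tfrac12\bigl(1+\nu(\{1,\dots,n\})\bigr)\le t+1.$$
Consider a separated subset of $J_n$ of size $t$, together with $\infty$. An output can be a correct approximation for at most one of these $t+1$ ranks. So no output is correct for some member of $J_n\cup\{\infty\}$. We can find such a member by search, and it is not the rank. Again Theorem 5.2 applies. ∎

The hypothesis cannot be weakened, since no queries are needed if P = NP.

### 5.2 The number of queries for blame

With polynomially many queries, we can no longer try every answer sequence. Amir, Beigel, and Gasarch (2003) showed that saving queries on many instances yields nonuniform algorithms for a single instance. The next lemma is a statement of that kind; we prove the form that we need.

We use two published results.

- For every polynomially balanced, polynomial-time decidable relation, there is a randomized polynomial-time algorithm with an NP oracle that samples solutions. On an input that has a solution, it fails with probability at most a constant less than 1, and otherwise returns a uniformly distributed solution (Bellare, Goldreich, and Petrank 2000).
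- If $\Sigma_2^P\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$, then $\mathrm{PH}=\Sigma_3^P$. This is the theorem of Karp and Lipton (1980), relativized to SAT.

Let $\chi$ be the characteristic function of a $\Sigma_2^P$-complete language.

**Lemma 5.4.** *Suppose that $t=t(m)\ge1$ is polynomially bounded and that there are polynomial-size circuits $D_m$ with the following property. For all large $m$ and all $y_1,\dots,y_t\in\{0,1\}^m$, some $\sigma\in\{0,1\}^{t-1}$ satisfies*
$$D_m(y_1,\dots,y_t,\sigma)=(\chi(y_1),\dots,\chi(y_t)).$$
*Then $\mathrm{PH}=\Sigma_3^P$.*

**Proof:** For fixed $y_1,\dots,y_t$, let $S_i$ be the set of $\sigma$ for which the first $i$ output bits are correct. Then $|S_0|=2^{t-1}$ and $|S_t|\ge1$. By the inequality of arithmetic and geometric means,
$$\frac1t\sum_{i=1}^t\frac{|S_i|}{|S_{i-1}|}\ \ge\ 2^{-(t-1)/t}\ \ge\ \frac12+\frac1{3t}.\tag{1}$$

A *hint* consists of an index $i$, strings $y_j$ for $j\ne i$, and the values $\chi(y_j)$ for $j<i$. Given a hint and an input $y$, put $y_i=y$, choose $\sigma$ uniformly from $S_{i-1}$, and output the $i$th bit of $D_m$. This predicts $\chi(y)$ correctly with probability $|S_i|/|S_{i-1}|$.

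Take any distribution on $\{0,1\}^m$. Draw all the $y_j$ independently from it, and draw $i$ uniformly. By (1), some hint has average success probability at least $1/2+1/(3t)$ on that distribution. By the minimax theorem, some distribution on hints achieves this success probability on every $y$.

The set $S_{i-1}$ is nonempty, and membership in it can be checked in polynomial time from $D_m$, $y$, and the hint. With an NP oracle we can therefore sample from it, repeating the sampler until its failure probability is at most $1/(12t)$. The prediction remains correct with probability at least $1/2+1/(4t)$.

The majority of $O(mt^2)$ independent predictions errs with probability less than $2^{-m}$. So one choice of hints and random bits works for all $y\in\{0,1\}^m$. Taking that choice and $D_m$ as advice gives $\Sigma_2^P\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. ∎

**Theorem 5.5.** *Consider epistemic states with $N$ situations, each having at most $n$ variables. The following hold under each of the three definitions.*

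*(a) The degree of blame can be computed in polynomial time with $\lceil N\log(n+1)\rceil$ queries to a $\Sigma_2^P$ oracle.*

*(b) Let $N=N(n)\ge1$ be polynomially bounded, let $\Delta\ge3$, and let $0<\gamma<1-1/\Delta$. Unless $\mathrm{PH}=\Sigma_3^P$, no polynomial-time algorithm, with any oracle, computes the degree of blame with at most $N\log(\gamma n)$ queries for all large $n$. This holds even if all $N$ instances are $\Delta$-sparse.*

**Proof:** For (a), give $I_i$ the score $s_i=n+1-\mathrm{rk}(I_i)$, or $s_i=0$ if its rank is infinite. Let $s$ be the number with digits $s_1,\dots,s_N$ in base $n+1$. The assertion $s\ge v$ is in $\Sigma_2^P$: guess the digits $s_i'$ of a number that is at least $v$, and verify that $s_i\ge s_i'$ for every $i$. Binary search finds $s$, and hence all the ranks, with the stated number of queries.

For (b), choose a rational $\gamma'$ with $\gamma<\gamma'<1-1/\Delta$, and define $J_n$ using $\gamma'$. Given a length $m$, put
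$$\kappa=\lceil c\log m\rceil,\qquad n=\lceil2^\kappa/\gamma\rceil-1,$$
where $c$ is a large constant. Then $n$ is polynomial in $m$, and $\gamma n<2^\kappa\le|J_n|$ for large $m$.

We first store $\kappa$ values of $\chi$ in one rank. For $\xi=(n,y_1,\dots,y_\kappa)$ with each $y_j\in\{0,1\}^m$, let $(\xi,k)\in\Lambda$ if
$$k=\min J_n+\sum_{j=1}^{\kappa}v_j2^{j-1}$$
for bits $v_j$ such that $\chi(y_j)=1$ whenever $v_j=0$. This language is in $\Sigma_2^P$, and the least such $k$ has $v_j=1-\chi(y_j)$ for all $j$. Since $|\xi|=O(m\log m)$, Lemma 5.1 applies if $c$ is large. It gives an instance whose rank reveals all $\kappa$ values.

Now divide $t=N\kappa$ strings into $N$ groups and build one instance for each. The intervention $X\gets0$ leaves these models unchanged. Give the $i$th situation probability proportional to $(n^2+1)^{-i}$. The blame of setting $X$ to 0 for $Y=0$ then determines
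$$b=\sum_{i=1}^N d_i\,(n^2+1)^{1-i},$$
where $d_i$ is the $i$th degree of responsibility.

Distinct possible degrees differ by at least $1/n^2$, and $d_1\le b<d_1+1/n^2$. We can therefore read off $d_1$, subtract it, rescale, and continue. This recovers all $t$ values of $\chi$ in polynomial time.

An algorithm as in (b) asks fewer than $N\kappa=t$ queries on this epistemic state. Let $D_m$ construct the state, simulate the algorithm with the oracle answers supplied by $\sigma$, and decode the result. Lemma 5.4 applies. ∎

For $\Delta=3$, part (b) rules out $N(\log n-1)$ queries. For any $\delta>0$, a large enough $\Delta$ rules out $N(\log n-\delta)$.

**Remark 5.6.** Under the original definition, the binary switch removes the three-valued variable. With $\Delta=3$, Lemma 4.4 then uses $6.5K+O(|\theta|+e)$ variables. So Lemma 5.1 holds with binary instances for $\gamma\le1/7$, whenever the minimum in it is finite. The proof of Theorem 5.2 works with $J_n$ in place of $J_n\cup\{\infty\}$, and the proof of Theorem 5.5(b) uses only finite ranks. Under the same hypotheses as before, it follows that $\lceil\log(n+1)\rceil-3$ queries do not suffice for responsibility in binary 3-sparse instances, and that $N(\log n-3)$ do not suffice for blame.

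### 5.3 Responsibility in restricted networks

For positive integers $d_{\rm in},d_{\rm out}$ and $t\in\{0,1,\dots,\infty\}$, let $\mathcal C(d_{\rm in},d_{\rm out},t)$ be the following class of instances. The in-degree is at most $d_{\rm in}$, the out-degree is at most $d_{\rm out}$, and the effect is a primitive event $Y=y$. At most $t$ variables are three-valued, and the others are binary.

As usual, $g$ is hard for a class of functions if every $f$ in the class can be computed in polynomial time with one evaluation of $g$.

**Theorem 5.7.** *Under the original definition, computing the degree of responsibility on $\mathcal C(d_{\rm in},d_{\rm out},t)$ is*

*(a) possible in polynomial time if $d_{\rm in}=1$ or $d_{\rm out}=1$;*

*(b) $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete if $d_{\rm in}=2$, $d_{\rm out}\ge2$, and $t$ is finite;*

*(c) $\mathrm{FP}^{\Sigma_2^P[\log n]}$-complete in all other cases.*

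**Proof:** *Part (a).* We adapt the method of Eiter and Lukasiewicz (2002a) for causal trees, keeping track of costs. Delete all variables other than $Y$ and its ancestors. What remains is a tree directed towards $Y$. If it omits $X$, the responsibility is 0. Otherwise there is a unique path from $X$ to $Y$, and a witness leaves all its variables after $X$ free. Call their parents off the path *side variables*.

Given a witness, replace $\vec W$ by the side variables, set to their values in $\alpha$. This preserves $\alpha$ on the path, and each new test agrees on the path with an old one. The cost does not rise: a side variable with a non-actual value has a changed variable in its subtree, and these subtrees are disjoint.

It remains to choose values for the side variables. At each variable of the path, record its value in $\alpha$ and the set of values it takes in tests. There are at most 24 such states. A state and a setting of the next side variables determine the next state, by applying the equation and adding the actual value to the set. Dynamic programming finds the least cost of reaching a state at $Y$ whose value is not $y$ and whose set is $\{y\}$.

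*Membership in (b).* It suffices to show that "$\mathrm{rk}(I)\le k$" is in NP. Rename values so that all actual values are 0 and all binary ranges are $\{0,1\}$.

If a free variable is 0 in $\alpha$, we may add it to $\vec W$ with value 0. This preserves $\alpha$ and the cost, and creates no new tests. So guess a triple of cost less than $k$, and check that $\varphi$ is false in $\alpha$ and that $X$ and all free variables are nonzero there. We must verify the tests in polynomial time.

Call a variable *special* if it or one of its parents is three-valued. After substituting $\vec w$, the equation of every free variable that is not special is monotone. If no parent is in $\vec W$, the equation has at most two arguments, maps all zeros to 0, and maps all ones to 1. If a parent is in $\vec W$, it is either constant or a function of one argument that maps 1 to 1. All such functions are monotone.

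Let $\Gamma$ consist of the free variables among $Y$, the special variables, and the parents of special variables. Its size is at most the constant $1+3t(d_{\rm out}+1)$. For an assignment $g$ to $\Gamma$, let $\omega_g$ be the world given by $X\gets0$, $\vec W\gets\vec w$, and $\Gamma\gets g$. We claim that some test agrees with $g$ if and only if, for every $V\in\Gamma$ with $g(V)\ne0$, the equation of $V$ evaluates to $g(V)$ in $\omega_g$.

If the condition holds, resetting the members of $\Gamma$ with $g(V)=0$ produces $\omega_g$.

Conversely, take a test that agrees with $g$. By monotonicity and induction along the network, no variable is larger in this test than in $\omega_g$. If $g(V)\ne0$, then $V$ is not reset, so its equation gives $g(V)$ in the test. If $V$ is special, its parents have the same values in $\omega_g$. Otherwise $g(V)=1$, and monotonicity gives 1 in $\omega_g$ too. This proves the claim.

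Trying all $g$ now determines the values that $Y$ takes in tests.

*Hardness in (b).* Computing maximum clique size, and hence minimum vertex cover size, is $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete (Krentel 1988). We encode a cover as a path avoiding forbidden pairs, in the manner of Gabow, Maheshwari, and Osterweil (1976).

Given a graph with ordered vertices, build a track from a source $X$ to $Y$ with one fork for each vertex $v$. Road 1 has one guard. Road 0 has one initial gate and one further gate for each edge at $v$, all without guards. For each edge $\{u,v\}$ with $u<v$, add to the equation of its gate at $v$ the negation of its gate at $u$, as an extra conjunct. The instance lies in $\mathcal C(2,2,0)$.

Given a vertex cover, take the route that uses road 1 exactly at its vertices. Set the guards of this route to 1, and all gates off the route to 0. Then $X=1$ gives $Y=1$, while every test has $Y=0$. The cost is the size of the cover.

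Conversely, given a witness, follow predecessors with value 1 in $\alpha$ backwards from $Y$, stopping at $X$ or at a member of $\vec W$. In the second case, consider the test that resets every free variable that is 0 in $\alpha$. The guards and negated variables read along the rest of the path keep their values, so $Y=1$, which is impossible.

The path is therefore a whole route, whose gates and joins are free and have value 1 in $\alpha$. It cannot use road 0 at both ends of an edge, and its guards are all changed. So the cost is at least the size of some vertex cover. The rank is thus one plus the minimum size of a cover.

*Part (c).* Membership follows from Theorem 5.3(a). For hardness, let $f$ be computed on input $\xi$ with exactly $q=O(\log|\xi|)$ queries to a $\Sigma_2^P$ oracle, where $q\ge1$. We use the argument of Krentel (1988), also used by Chockler and Halpern.

Read the $q$ bits of $k<2^q$, most significant first, as oracle answers, with 0 meaning "yes". Let $(\xi,k)\in\Lambda$ if all the "yes" answers in the resulting run are correct. Then $\Lambda\in\Sigma_2^P$. The true run gives the least such $k$, since a smaller number first departs from it by a wrong "yes". Lemma 4.1, with $e=0$ and $K=2^q-1$, gives a weighted formula of polynomial total weight whose optimum is finite and determines $f(\xi)$.

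The binary version of Lemma 4.4 now proves hardness for $\mathcal C(3,2,0)$. It remains to treat $\mathcal C(2,2,\infty)$.

Modify the model of Lemma 4.4, taking $e=2$ and at most one guard per gate. Delete $P$, $Q$, and the $Q_s$, and start the track at $T=C\cdot(1+X)$. Give all gates, joins, and steps the range $\{0,1,2\}$, with these equations.

- A gate copies its predecessor, unless it has a guard equal to 0, in which case it is 0.
- A join is the maximum of its predecessors.
- A step $V_s$ is 2 if $V_{s-1}=2$. Otherwise it executes its instruction, with the operand $U$ replaced by $\min(U,1)$.
- $Y=[V_r=2]$ if $X=1$, and $Y=[V_r\ne0]$ if $X=0$.

Both degrees are at most 2. For a safe $a$, use the same contingency as in Lemma 4.4. With $X=1$ the value 2 reaches $V_r$, so $Y=1$. In a test no variable is 2, so the program runs and gives $V_r=0$, as before.

Conversely, take a witness, and let $\beta$ be its test with no resets. Now call a variable live if it is 2 in $\alpha$ but not in $\beta$. Then $V_r$ is live. Every live step, gate, or join is free and has a live predecessor, where the predecessor of $V_s$ is $V_{s-1}$. The guard of a live gate is 1. Hence all the steps, some route $a$, and $T$ are live. So $C$ and the guards of this route are changed, and the cost is at least $1+c(a)$.

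In $\beta$ we have $T=1$, so the variables of the route are at least 1. Being live, they are exactly 1. If $\theta(a,b)$ were true, resetting the $H_j$ with $b_j=0$ would give $V_r=Y=1$. Thus $a$ is safe, and the rank is $2+\mathrm{opt}$. ∎

## 6 Discussion

Theorem 5.7 corrects the accepted picture of binary models. Chockler and Halpern (2003) and Aleksandrowicz et al. (2017) quote the $\mathrm{FP}^{\mathrm{NP}[\log n]}$ bound for responsibility in such models under the original definition. Chockler and Halpern also derive from it an $\mathrm{FP}^{\mathrm{NP}}_{||}$ bound for blame. For responsibility as they define it, either upper bound would imply $\Sigma_2^P\subseteq\mathrm P^{\mathrm{NP}}$. A witness in a binary model can always protect a variable from being reset by fixing it, but doing so may raise the cost. The theorem of Chockler, Halpern, and Kupferman for their simplified definition is unaffected.

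Our query lower bounds, like other worst-case bounds, assert failure for infinitely many $n$, not for every $n$. Some small gaps remain. The bounds for approximation differ by one query. Those for exact responsibility in purely binary models under the original definition differ by two. The bound for blame assumes that the polynomial hierarchy does not collapse, which is stronger than P ≠ NP. Finally, Theorem 5.7 concerns only the original definition. Lemma 4.2 shows that the other two have the full complexity already on $\mathcal C(2,2,0)$, so the boundary lies in a different place for them.
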